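# A Sharp Length Threshold and Fractal Designs in Phase Field Topology Optimization of a Stokes Channel

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how long a channel the porous medium—phase field method of Garcke and Hecht can resolve. The test problem is to join a source and a sink of unit size at distance $L$ in a large three-dimensional container. The inverse permeability $\overline\alpha_\epsilon\to\infty$ of the solid is assumed to be $o(\epsilon^{-2})$, and the permeability to satisfy a uniform Lipschitz condition at the solid phase. As $\epsilon\to0$ and $L\to\infty$, the ratio of the diffuse and sharp minimal values tends to one if and only if $\overline\alpha_\epsilon/L^2\to\infty$. If $\overline\alpha_\epsilon/L^2\to\kappa\in(0,\infty)$, the relative error has a positive limit, which for large $\kappa$ is asymptotic to an explicit multiple of $1/(\kappa\log\kappa)$. In this regime the rescaled optimal interfaces concentrate, along subsequences, on a compact set of Hausdorff dimension between $5/4$ and $3/2$.

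**Keywords** Shape and topology optimization · Phase field method · Stokes flow · Branched transport · Darcy's law · Hausdorff dimension

**AMS Subject Classification** 28A78 · 35Q35 · 49Q10 · 49Q20 · 76D07

## 1 Introduction

A common way to optimize the region occupied by a viscous fluid is to treat the surrounding solid as a porous medium with a large inverse permeability $\overline\alpha$, see [5, 13]. Garcke and Hecht [16] combined this idea with a phase field approximation of the perimeter. For fixed data, and under the growth condition $\overline\alpha_\epsilon=o(\epsilon^{-2/3})$, they proved that the resulting functionals $J_\epsilon$ Γ-converge to a perimeter penalized functional $J_0$ with impermeable walls. Minimal values converge, and so do minimizers along subsequences. Extensions and computations can be found in [17, 18].

Designs of practical interest often contain long, thin channels, so one would like this convergence to hold uniformly in the aspect ratio. How the penalization should scale with the geometry has been studied in the engineering literature [1, 6], but we know of no rigorous threshold for optimal designs. In this work we find one for the simplest such problem in $\mathbb R^3$, in which a unit flux has to be carried over a distance $L$.

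After rescaling by $L$, the minimal value of $J_\epsilon$ is described by the problem

$$\min_{(T,v)}\ c_*\int_\Sigma q^{2/5}\,d\mathcal H^1+\frac\kappa2\int_{\mathbb R^3}|v|^2\,dx\qquad\text{subject to}\quad\operatorname{div}(T+v)=\delta_a-\delta_b .$$

Here $T$ is a network of pipes $\Sigma$ carrying fluxes $q$, the field $v$ is the seepage through the solid, and $\kappa=\lim\overline\alpha_\epsilon/L^2$. The sharp interface value is $c_*$, the cost of one straight pipe.

Curves have zero capacity in $\mathbb R^3$, so a finite network cannot leak at finite cost. One might therefore expect the straight pipe to remain optimal for finite $\kappa$. We show that it never does, because the optimizer grows infinitely branched roots through which fluid leaks. Under the assumptions of Sect. 2 this has three consequences.

- The ratio $\min J_\epsilon/\min J_0$ tends to one exactly when $L=o(\overline\alpha_\epsilon^{1/2})$. With the growth condition of [16], this requires $L=o(\epsilon^{-1/3})$.
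- For $0<\kappa<\infty$ the limiting relative error is positive. As $\kappa\to\infty$ it is asymptotic to $2\pi c_*/(225\,\kappa\log\kappa)$.
- For $0<\kappa<\infty$ the rescaled interfacial energy of minimizers converges, along subsequences, to a measure with compact support $K$, where $\mathcal H^{5/4}(K)>0$ and $\mathcal H^{3/2}(K)=0$.

The exact dimension of $K$ is not determined here. Scaling suggests the value $5/4$.

Concave costs for pipe networks go back to Murray [20] and Gilbert [19], see also [3]. The dimension of the measures that such networks can reach is studied in [12]. Bressan and Sun [7] use the competition between capacity and transport cost to model tree roots. A branched transport problem is derived from a model for superconductors in [9].

The closest results on dimensions that we know are [10, 11, 21]. In [21] the dimension of the boundary of an optimal set is bounded from above. In [11] transport is coupled to a negative Sobolev norm. The dimension of the irrigated measure, which lives on a plane, is confined there to $[3/2,2]$, and a non-integer value is obtained conditionally; see [10] for further bounds. These works concern nonnegative measures. In our problem the pipes both release and absorb fluid, and the exchange term $\operatorname{div}v$ is a priori only a distribution. Our proof that the dimension is not an integer uses neither a sign nor a tree structure. It rests on a Hölder estimate for the pressure and a monotonicity inequality.

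The phase field problem is set up in Sect. 2. The network problem is analysed in Sect. 3, and the passage to the limit is carried out in Sect. 4.

## 2 Porous Medium—Phase Field Problem for a Long Channel

We fix a viscosity $\mu>0$, a perimeter weight $\gamma>0$ and a constant $\beta\in(-1,1)$. The parameter $\epsilon$ runs through a sequence tending to zero. We put $a=-e_1/2$ and $b=e_1/2$.

**(A1)** The container is $\Omega_\epsilon=B_R(0)\setminus\big(\overline B_1(La)\cup\overline B_1(Lb)\big)\subset\mathbb R^3$, where $L=L_\epsilon\to\infty$ and $R=R_\epsilon$ satisfies $R/L\to\infty$.

**(A2)** There is no body force. The boundary velocity $g$ equals $(x-La)/4\pi$ on $\partial B_1(La)$, equals $-(x-Lb)/4\pi$ on $\partial B_1(Lb)$, and vanishes on $\partial B_R(0)$.

**(A3)** The function $\alpha_\epsilon:[-1,1]\to[0,\overline\alpha_\epsilon]$ is continuous, nonincreasing and onto, with $\overline\alpha_\epsilon\to\infty$ and $\epsilon^2\overline\alpha_\epsilon\to0$. There are $s_*\in(-1,1)$ and $C$, independent of $\epsilon$, such that

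$$\frac1{\alpha_\epsilon(s)}\le\frac1{\overline\alpha_\epsilon}+C(1+s)\qquad\text{for }-1\le s\le s_*.\tag{1}$$

*Remark 1* The function $\alpha_\epsilon(s)=\epsilon^{-1/2}\max\{-s,0\}+1-s$ satisfies both (A3) and the assumptions of [16]. Condition (1) also holds for linear interpolation. It holds for the interpolation $\overline\alpha_\epsilon k_\epsilon(1-\varrho)/(\varrho+k_\epsilon)$ of [5] as well, where $\varrho=(1+s)/2$, if $k_\epsilon\overline\alpha_\epsilon$ is bounded away from zero.

The phase field problem is to minimize

$$J_\epsilon(\varphi,u)=\int_{\Omega_\epsilon}\frac12\alpha_\epsilon(\varphi)|u|^2+\frac\mu2|\nabla u|^2+\gamma\,G_\epsilon(\varphi)\,dx,\qquad G_\epsilon(\varphi)=\frac\epsilon2|\nabla\varphi|^2+\frac{1-\varphi^2}{2\epsilon}.$$

Here $\varphi\in H^1(\Omega_\epsilon)$ satisfies $|\varphi|\le1$ and $\int\varphi\le\beta|\Omega_\epsilon|$, and $u\in H^1(\Omega_\epsilon;\mathbb R^3)$ is solenoidal with trace $g$. A minimizer exists by the direct method.

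In the sharp interface problem, $\varphi\in BV(\Omega_\epsilon,\{\pm1\})$ obeys the same volume constraint, $u$ vanishes in addition a.e. in $\{\varphi=-1\}$, and one minimizes

$$J_0(\varphi,u)=\int_{\Omega_\epsilon}\frac\mu2|\nabla u|^2\,dx+\frac{\pi\gamma}2P_{\Omega_\epsilon}(\{\varphi=1\}).$$

Consider a round pipe of radius $\rho$ which carries the flux $q$ with the Poiseuille profile $2q(\rho^2-|x'|^2)_+/\pi\rho^4$. The least energy per unit length of such a pipe is

$$\min_{\rho>0}\Big(\frac{4\mu q^2}{\pi\rho^4}+\pi^2\gamma\rho\Big)=c_*q^\theta,\qquad\theta:=\frac25,\quad c_*:=\frac54\big(16\pi^7\mu\gamma^4\big)^{1/5}.\tag{2}$$

To a compact set $A$ we attach the phase field $\varphi_A=\cos\min\{\pi,\operatorname{dist}(\cdot,A)/\epsilon\}$. Its energy is subadditive in $A$, since $\varphi_{A\cup A'}=\max\{\varphi_A,\varphi_{A'}\}$. If $A$ is the closed $\rho$-neighbourhood of a segment of length $\ell$, the coarea formula gives

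$$\int_{\mathbb R^3}G_\epsilon(\varphi_A)\,dx\le\pi^2(\rho+\pi\epsilon)\ell+2\pi^2(\rho+\pi\epsilon)^2.\tag{3}$$

## 3 Network Problem

A *network* is a locally finite vector measure $T=q\tau\,\mathcal H^1\llcorner\Sigma$, where $\Sigma\subset\mathbb R^3$ is countably 1-rectifiable, $\tau$ is a unit tangent field and $q>0$. We write

$$M(T;A)=\int_{\Sigma\cap A}q^\theta\,d\mathcal H^1,\qquad M(T)=M(T;\mathbb R^3).$$

The cost $M$ is subadditive. An oriented curve $\Gamma$ defines a network $[\Gamma]$, and the segment $[x,y]$ has divergence $\delta_x-\delta_y$. The $L^2$ norm is denoted by $\|\cdot\|$.

A pair $(T,v)$ is *admissible* if $M(T)<\infty$, $v\in L^2(\mathbb R^3;\mathbb R^3)$ and $\operatorname{div}(T+v)=\delta_a-\delta_b$. For $0<\kappa<\infty$ we set

$$F_\kappa(T,v)=c_*M(T)+\frac\kappa2\|v\|^2,\qquad I(\kappa)=\inf F_\kappa,$$

with the infimum taken over admissible pairs. We also put $I(0)=0$ and $I(\infty)=c_*$.

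**Theorem 1** *For $0<\kappa<\infty$ we have $0<I(\kappa)<c_*$. As $\kappa\to\infty$,*

$$I(\kappa)=c_*-\Big(\frac{2\pi c_*^2}{225}+o(1)\Big)\frac1{\kappa\log\kappa}.$$

**Theorem 2** *Let $0<\kappa<\infty$ and let $(T,v)$ minimize $F_\kappa$. Then $v=-\nabla p$ with $p\in C^{0,1/4}(\mathbb R^3)$. The set $K=\operatorname{supp}T$ is compact, and*

$$\mathcal H^{5/4}(K)>0,\qquad\mathcal H^{3/2}(K)=0.$$

Minimizers exist, see Remark 2. We use four known facts.

**(F1) Slicing** [14]. Let $T$ be a network and $v\in L^2$, and suppose that the divergence of $w=T+v$ is a finite sum of point masses. Let $B$ be a ball with given centre and almost any radius, or almost any translate of a given cube. Then

$$\operatorname{div}(w\llcorner B)=(\operatorname{div}w)\llcorner B-\sum_{y\in\Sigma\cap\partial B}q\operatorname{sgn}(\tau\cdot n)\,\delta_y-v\cdot n\,\mathcal H^2\llcorner\partial B.\tag{4}$$

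For an $\mathcal H^1$-integrable Borel function $f\ge0$ and $\zeta\in C^1$ we have

$$\int\sum_{\{\zeta=t\}}f\,dt\le\int f|\nabla\zeta|\,d\mathcal H^1.$$

For 1-Lipschitz $\zeta$ this holds with $1$ in place of $|\nabla\zeta|$. In particular, let $T_i(y)$ and $V_i(y)$ be the fluxes of $T$ and $v$ through the coordinate square with centre $y$, side $h$ and normal $e_i$. Then

$$\int|T_i(y)|^\theta\,dy\le h^2M(T),\qquad\int V_i(y)^2\,dy\le h^4\|v_i\|^2.\tag{5}$$

**(F2) Decomposition into curves** [23]. Let $w$ be a finite vector measure whose divergence is a finite measure. Then $w=\int[\Gamma]\,d\Pi$ and $|w|=\int|[\Gamma]|\,d\Pi$ for a measure $\Pi$ on curves of finite length. One can take $\Pi=\Pi_0+\Pi_1$, where $\Pi_0$ generates a solenoidal field and $\Pi_1$ is carried by simple curves. The initial and end points of the latter are distributed according to $(\operatorname{div}w)^+$ and $(\operatorname{div}w)^-$.

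**(F3) Densities** [2, Theorem 2.56]. If a Radon measure $\nu$ has upper $d$-dimensional density at least $t$ on a Borel set $A$, then $\nu(A)\ge t\,\mathcal H^d(A)$.

**(F4) Removability** [8]. A function in $C^{0,1/4}(\mathbb R^3)$ which is harmonic outside a compact $\mathcal H^{5/4}$-null set is harmonic everywhere.

All constructions below use one self-similar root. Fix a radial mollifier $\omega\in C_c^\infty(B_1)$ and write $\omega_{x,s}=s^{-3}\omega((\cdot-x)/s)$.

**Lemma 1** *There are a network $T_{x,s}$ and a field $z_{x,s}=s^{-2}z((\cdot-x)/s)$, both supported in $\overline B_s(x)$, such that*

$$\operatorname{div}(T_{x,s}+z_{x,s})=\delta_x-\omega_{x,s},\qquad M(T_{x,s})\le Cs,\qquad\|z_{x,s}\|^2\le C/s.$$

*Proof* By scaling we take $x=0$ and $s=1$. Choose 32 disjoint closed balls $\overline B_{1/16}(\xi_i)\subset B_1$ and a field $Z\in C_c^\infty(B_1)$ with $\operatorname{div}Z=\frac1{32}\sum_i\omega_{\xi_i,1/16}-\omega$.

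The origin is the only node of generation $0$. A node $y$ of generation $k$ has the children $y'=y+16^{-k}\xi_i$. The balls $B_{16^{-k}}(y)$ of one generation are disjoint. The $k$-th layer of the network is the sum of the edges $32^{-k-1}[y,y']$. The $k$-th layer of $z$ is

$$\sum_y32^{-k}16^{2k}Z\big(16^k(\cdot-y)\big).$$

The cost of the former and the squared norm of the latter are at most $C2^{-k}$, so both series converge. The layers $k<n$ have total divergence

$$\delta_0-\omega+32^{-n}\sum_y(\omega_{y,16^{-n}}-\delta_y),$$

where $y$ runs through generation $n$. The last term tends to zero as a distribution. □

Let $N[\sigma]$ denote the gradient field in $L^2$ with divergence $\sigma\in\dot H^{-1}(\mathbb R^3)$, and put $\hat z_{x,s}=z_{x,s}+N[\omega_{x,s}]$. Then $\operatorname{div}(T_{x,s}+\hat z_{x,s})=\delta_x$ and $\|\hat z_{x,s}\|^2\le C/s$. Hence

$$M(mT_{x,s})+\|m\hat z_{x,s}\|^2\le C|m|^{6/5}\qquad\text{for }s=|m|^{4/5}.\tag{6}$$

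Since $6/5>1$, a small leak is free to first order.

In the next two proofs we assume $c_*=1$. This amounts to dividing by $c_*$ and replacing $\kappa$ by $\kappa/c_*$.

*Proof of Theorem 1* For small $m>0$ and $s=m^{4/5}$, the pair

$$\big((1-m)[a,b]+m(T_{a,s}-T_{b,s}),\ m(\hat z_{a,s}-\hat z_{b,s})\big)$$

has energy at most $1-\theta m+C_\kappa m^{6/5}$. Thus $I(\kappa)<1$.

Let $\zeta=(\frac12-|x-b|)_+-(\frac12-|x-a|)_+$. For $0<|t|<\frac12$ the set $\{\zeta=t\}$ is a sphere around $a$ or $b$. For an admissible pair put $\Phi(t)=\int_{\{\zeta=t\}}v\cdot\nabla\zeta$. Then $\int\Phi^2\le C\|v\|^2$, and (4) gives $\sum_{\{\zeta=t\}}q\ge|1-\Phi(t)|$ for almost every such $t$. Subadditivity and the inequality $|1-\Phi|^\theta\ge1-\theta\Phi-C\Phi^2$ yield

$$\int_{\Sigma\cap B_1}\min\{q,1\}\,d\mathcal H^1\ge1-C\|v\|,\qquad M(T)\ge1-\theta\int v\cdot\nabla\zeta-C\|v\|^2.\tag{7}$$

As $q^\theta\ge\min\{q,1\}$, we obtain $I(\kappa)>0$.

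*Upper bound for large $\kappa$.* We cover the pipe with roots. Let

$$n=\lceil\kappa^{3/2}\log^4\kappa\rceil,\quad h=\frac1n,\quad\lambda=\frac{2\pi\theta}{\kappa\log n},\quad t_j=-\frac12+\Big(j-\frac12\Big)h,\quad m_j=-\lambda t_jh,$$

and $x_j=t_je_1$ for $1\le j\le n$. Give $[a,b]$ the multiplicity $1-\sum_{t_j<t}m_j$ at $te_1$, and add $\sum_jm_j(T_{x_j,h/2},\hat z_{x_j,h/2})$. This pair is admissible, because $\sum_jm_j=0$.

By concavity the segment costs at most $1-\theta\lambda(1-h^2)/12$. The roots cost at most $C(\lambda h)^\theta=O(\kappa^{-1}\log^{-2}\kappa)$. The fields $m_jz_{x_j,h/2}$ live in disjoint balls, so their sum has norm at most $C\lambda$. By Newton's theorem and $2m_im_j\le m_i^2+m_j^2$,

$$\Big\|\sum_jm_jN[\omega_{x_j,h/2}]\Big\|^2\le C\lambda^2+\sum_{i\ne j}\frac{m_im_j}{4\pi h|i-j|}\le\lambda^2\Big(C+\frac{\log n}{24\pi}\Big).$$

Since $\log n\sim\frac32\log\kappa$, we find

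$$I(\kappa)\le1-\frac{\theta\lambda}{12}+\frac{\kappa\lambda^2\log n}{48\pi}+o(\lambda)=1-\frac{\pi\theta^2/18+o(1)}{\kappa\log\kappa},$$

and $\pi\theta^2/18=2\pi/225$.

*Lower bound for large $\kappa$.* Let $F_\kappa(T,v)\le1$. We first isolate the main pipe. By (7),

$$\|v\|+\int_\Sigma\big(q^\theta-\min\{q,1\}\big)\,d\mathcal H^1+M(T;\mathbb R^3\setminus B_1)\le C/\kappa.$$

Up to a constant factor, the integrand dominates $q^\theta$ for $q<\frac12$ and $|q^\theta-1|$ for $q\ge\frac12$. So the set $\Sigma_1=\{q\ge\frac12\}$ satisfies

$$M(T;\Sigma\setminus\Sigma_1)+\int_{\Sigma_1}|q^\theta-1|\,d\mathcal H^1\le C/\kappa,\qquad\mathcal H^1(\Sigma_1)\le1+C/\kappa.$$

Choose $r\in(2,3)$ such that the boundary terms in (4) for $B_r$ have total variation at most $C/\kappa$, and apply (F2) to $(T+v)\llcorner B_r$. The simple curves from $a$ to $b$ have measure at least $\frac12$, while $|T+v|(B_r\setminus\Sigma_1)\le C/\kappa$. One of these curves, $\Gamma$, therefore satisfies $\mathcal H^1(\Gamma\setminus\Sigma_1)\le C/\kappa$. Since $\mathcal H^1(\Gamma)\ge1$, also $\mathcal H^1(\Sigma_1\setminus\Gamma)\le C/\kappa$. Thus

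$$\mathcal H^1(\Gamma)\le1+C/\kappa,\qquad M(T;\mathbb R^3\setminus\Gamma)\le C/\kappa.\tag{8}$$

Next we show that little fluid leaks far from $\Gamma$. Put $d=\operatorname{dist}(\cdot,\Gamma)$ and now let $h=\kappa^{-3/2}\log^8\kappa$. Let $\bar v(y)$ be the mean of $v$ over the cube with centre $y$ and side $h$. Then $\operatorname{div}\bar v=h^{-3}m$, where $m(y)$ is the flux of $v$ out of this cube. For almost every $y$ with $d(y)>h$, this flux is the inflow of $T\llcorner(\mathbb R^3\setminus\Gamma)$. Hölder's inequality, (5) and (8) give

$$\int_{\{d>h\}}|\operatorname{div}\bar v|\le\frac C{h^3}\Big(\frac{h^2}\kappa\Big)^{5/8}\Big(\frac{h^4}{\kappa^2}\Big)^{3/8}=\frac C{\kappa\log^2\kappa}.\tag{9}$$

Let $r_0=1/\log\kappa$ and $\chi=\min\{1,\log_+(r_0/d)/\log(r_0/h)\}$. Since $\nabla\zeta\in BV\cap L^\infty$, replacing $v$ by $\bar v$ changes $\int v\cdot\nabla\zeta$ by $O(h^{1/2}/\kappa)$. We write $\zeta=\chi\zeta+(1-\chi)\zeta$ and use (9) to get

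$$\int v\cdot\nabla\zeta\le\|v\|\,\|\nabla(\chi\zeta)\|+\frac C{\kappa\log^2\kappa}.\tag{10}$$

The $r$-neighbourhood of an arc of length $\ell$ has volume at most $\pi r^2\ell+\frac43\pi r^3$, because a moving ball sweeps out new volume at rate at most $\pi r^2$. Hence $\|\chi\nabla\zeta\|^2\le Cr_0^2$. For the same reason, the distance $d'$ to such an arc satisfies

$$\int_{\{h<d'<r_0\}}(d')^{-2}\,dx\le2\pi\ell\log(r_0/h)+C(1+\ell).$$

Cut $\Gamma$ into a fixed number of arcs of equal length. Apply the last bound to each arc, on the set of points for which it is the nearest one. By (8), the constant speed parametrization of $\Gamma$ converges uniformly to that of $[a,b]$, on which $\zeta(te_1)=t$. Letting first $\kappa$ and then the number of arcs tend to infinity, we obtain

$$\|\nabla(\chi\zeta)\|^2\le\frac{2\pi+o(1)}{\log(r_0/h)}\int_{-1/2}^{1/2}t^2\,dt=\frac{\pi/9+o(1)}{\log\kappa}.$$

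Finally, (7), (10) and Young's inequality give

$$F_\kappa(T,v)\ge1-\frac{\theta^2}{2\kappa}\|\nabla(\chi\zeta)\|^2-\frac C{\kappa\log^2\kappa}\ge1-\frac{\pi\theta^2/18+o(1)}{\kappa\log\kappa}.\qquad\square$$

*Proof of Theorem 2* Constants may now depend on $\kappa$. By minimality $v$ is orthogonal to solenoidal fields, so $v=-\nabla p$ with $p\in L^6(\mathbb R^3)$.

*Step 1: Hölder continuity.* Define the continuous functions

$$p_s(x)=\int v\cdot\hat z_{x,s}=\int p\,\omega_{x,s}+\int v\cdot z_{x,s}.$$

Since $\|z_{x,s}\|_{L^1}\le Cs$, we have $p_s\to p$ in $L^2_{loc}$ as $s\to0$.

Let $|x-y|\le s$ and $s/2\le s'\le s$. The pair

$$\big([x,y]+T_{y,s'}-T_{x,s},\ \hat z_{y,s'}-\hat z_{x,s}\big)$$

has total divergence zero. Adding $\pm m$ times this pair to the minimizer gives

$$m\,|p_{s'}(y)-p_s(x)|\le C(m^\theta s+m^2/s)\qquad\text{for all }m>0.$$

With $m=s^{5/4}$ we get $|p_{s'}(y)-p_s(x)|\le Cs^{1/4}$. Summation over dyadic scales shows

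$$|p-p_s|\le Cs^{1/4},\qquad|p(x)-p(y)|\le C|x-y|^{1/4}.\tag{11}$$

*Step 2: A local energy identity.* Fix $x$ and let $B=B_r(x)$ with $r<\operatorname{dist}(x,\{a,b\})$. Put

$$\mathcal E(x,r)=\theta M(T;B)+\kappa\int_B|v|^2.$$

Write the atomic boundary term in (4) as $\sum_iq_i\delta_{y_i}$. For almost every $r$, formula (4) holds, $p|_{\partial B}\in H^1(\partial B)$, and the derivative $\mathcal E'$ with respect to $r$ satisfies

$$\theta\sum_i|q_i|^\theta+\kappa\int_{\partial B}|v|^2\le\mathcal E'<\infty.\tag{12}$$

For small $|t|$ and $s_i=|tq_i|^{4/5}$ consider the admissible pair

$$T+tT\llcorner B+\sum_itq_iT_{y_i,s_i},\qquad v+tv1_B+\sum_itq_i\hat z_{y_i,s_i}+tN[v\cdot n\,\mathcal H^2\llcorner\partial B].$$

Since $\sum|q_i|^{3/5}<\infty$, (6) shows that the cost of the first sum and the squared norm of the second are $O(|t|^{6/5})$. By (11), the energy of this pair is at most

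$$F_\kappa(T,v)+t\Big(\mathcal E(x,r)+\kappa\sum_iq_ip(y_i)+\kappa\int_{\partial B}p\,v\cdot n\Big)+O(|t|^{6/5}).$$

So the bracket vanishes. The total flux through $\partial B$ is zero, and we may therefore subtract from $p$ its mean $\bar p$ over $\partial B$:

$$\mathcal E(x,r)=-\kappa\sum_iq_i\big(p(y_i)-\bar p\big)-\kappa\int_{\partial B}(p-\bar p)\,v\cdot n.\tag{13}$$

*Step 3: Monotonicity.* As in Bonnet's monotonicity formula [4], we estimate the last term by the Poincaré inequality on $\partial B$. The first nonzero eigenvalue is $2/r^2$, so this term is at most $\frac{\kappa r}{2\sqrt2}\int_{\partial B}|v|^2$. By (11) and (12), the other term in (13) is at most

$$Cr^{1/4}\Big(\sum_i|q_i|^\theta\Big)^{5/2}\le Cr^{1/4}(\mathcal E')^{3/2}\sum_i|q_i|^\theta.$$

Hence there is $\eta_0>0$ such that $\mathcal E'\le2\eta_0r^{1/2}$ implies $\mathcal E\le\frac r2\mathcal E'$. In other words,

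$$\mathcal E'\ge\frac2r\,\tilde{\mathcal E}\quad\text{for a.e. }r,\qquad\text{where }\tilde{\mathcal E}:=\min\{\mathcal E,\eta_0r^{3/2}\}.$$

The nondecreasing function $\tilde{\mathcal E}$ thus satisfies $\tilde{\mathcal E}'\ge\frac3{2r}\tilde{\mathcal E}$ almost everywhere. It follows that $r^{-3/2}\tilde{\mathcal E}$ is nondecreasing.

Suppose that $2r<\operatorname{dist}(x,\{a,b\})$ and $\mathcal E(x,2r)<\eta_0r^{3/2}$. Then $\mathcal E(y,s)<\eta_0s^{3/2}$ for all $y\in B_r(x)$ and $s\le r$. The rectifiable measure $M(T;\cdot)$ has 1-density zero throughout $B_r(x)$, so it vanishes there. We have shown that

$$\mathcal E(x,2r)\ge\eta_0r^{3/2}\qquad\text{if }x\in K\text{ and }2r<\operatorname{dist}(x,\{a,b\}).\tag{14}$$

*Step 4: Dimension.* The measure $\nu=M(T;\cdot)+|v|^2dx$ is finite, so (14) shows that $K$ is bounded. By (14) and (F3), $\mathcal H^{3/2}\llcorner K\le C\nu$. In particular $K$ is a Lebesgue null set, whence $\nu(K\setminus\Sigma)=0$ and $\mathcal H^{3/2}(K\setminus\Sigma)=0$. Since $\Sigma$ is rectifiable, $\mathcal H^{3/2}(K)=0$.

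The function $p$ is harmonic outside $K\cup\{a,b\}$. If $\mathcal H^{5/4}(K)=0$, then (F4) and $p\in L^6$ force $v=0$. Then (7) gives $I(\kappa)\ge1$, which contradicts Theorem 1. □

## 4 Long Channel Limit

We return to the phase field problem. For admissible $(\varphi_\epsilon,u_\epsilon)$ we define the rescaled viscous and interfacial energies

$$\nu'_\epsilon(A)=\frac1L\int_{LA\cap\Omega_\epsilon}\frac\mu2|\nabla u_\epsilon|^2\,dx,\qquad\nu''_\epsilon(A)=\frac\gamma L\int_{LA\cap\Omega_\epsilon}G_\epsilon(\varphi_\epsilon)\,dx.$$

**Theorem 3** *Assume (A1)–(A3) and $\overline\alpha_\epsilon/L^2\to\kappa\in[0,\infty]$. Then*

$$\frac{\min J_0}L\to c_*,\qquad\frac{\min J_\epsilon}L\to I(\kappa).$$

*If $0<\kappa<\infty$ and $(\varphi_\epsilon,u_\epsilon)$ minimizes $J_\epsilon$, then along a subsequence $\nu''_\epsilon\overset*\rightharpoonup\frac45c_*M(T;\cdot)$, where $(T,v)$ is a minimizer of $F_\kappa$.*

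Together with Sect. 3, this gives the results announced in the introduction.

**Corollary 1** *Assume (A1)–(A3). Then $\min J_\epsilon/\min J_0\to1$ if and only if $L=o(\overline\alpha_\epsilon^{1/2})$.*

*If $\overline\alpha_\epsilon/L^2\to\kappa\in(0,\infty)$, then $1-\min J_\epsilon/\min J_0$ has a positive limit. This limit is asymptotic to $2\pi c_*/(225\,\kappa\log\kappa)$ as $\kappa\to\infty$. For each $\kappa\in(0,\infty)$, every weak-$*$ limit point of the measures $\nu''_\epsilon$ of minimizers has compact support of Hausdorff dimension in $[5/4,3/2]$.*

*Remark 2* Every $\kappa\in(0,\infty)$ arises from some choice of $L_\epsilon$. Theorem 3 therefore also shows that $F_\kappa$ has a minimizer.

*Remark 3* Multiply lengths and $\epsilon$ by $r$, velocities by $r^{1/2}$, and $\alpha_\epsilon$ by $r^{-2}$. Both functionals are then multiplied by $r^2$. For $r=1/L$ the channel has unit length and radius of order $r$, and in the new variables the criterion of Corollary 1 reads $r\gg\overline\alpha^{-1/4}$.

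Two lemmas prepare the upper bound. The first reduces an admissible pair to a finite graph with cheap leaks. It uses an averaged grid, as in the deformation theorem [14].

**Lemma 2** *Let $(T,v)$ be admissible and $\eta>0$. There are a finite sum $P$ of weighted segments, a field $\tilde v\in C_c^\infty$, and finitely many disjoint balls $B_s(x_j)$ with weights $m_j\ne0$, such that*

$$\operatorname{div}P=\delta_a-\delta_b-\sum_jm_j\delta_{x_j},\qquad\operatorname{div}\tilde v=\sum_jm_j\omega_{x_j,s},$$

$$M(P)\le M(T)+\eta,\qquad\|\tilde v\|\le\|v\|+\eta,\qquad\sum_j\big(s|m_j|^\theta+m_j^2/s\big)\le\eta.$$

*Proof* It suffices to obtain errors that tend to zero with $\eta$. Split $T$ into countably many mutually singular pieces carried by $C^1$ arcs. Keep finitely many of them and approximate their signed multiplicities in $L^\theta$ by step functions. This gives $T=\sum_{k\le n}q_k[\Gamma_k]+T'$ with constants $q_k$, where

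$$\sum_k|q_k|^\theta\mathcal H^1(\Gamma_k)\le M(T)+\eta,\qquad M(T')\le\eta.$$

Take a grid of cubes $Q_j$ with side $h$ and centres $x_j$. Let $T'_f$ and $v_f$ be the fluxes through a face $f$, and let $m_j$ be the flux of $v$ out of $Q_j$. Consider the three sums

$$\sum_fv_f^2/h,\qquad\sum_fh|T'_f|^\theta,\qquad\sum_jm_j^2/h.$$

By (5), their means over all translations of the grid are at most $\|v\|^2$, $3\eta$ and $3\sum_i\|v_i(\cdot+he_i)-v_i\|^2$. The last quantity is at most $\eta$ for small $h$.

Choose a translation for which (4) holds for $T'+v$ on all cubes, and for which the first sum plus $\eta^{-1/2}$ times the other two does not exceed its mean. Then the first sum is at most $\|v\|^2+4\sqrt\eta$, and the others are at most $C\sqrt\eta$.

The sequence $(T'_f)$ is square summable. Outside a large finite set of faces we replace $(T'_f,v_f)$ by $(0,v_f+T'_f)$ and recompute $m_j$. This preserves the flux balances and increases the sums by arbitrarily little. Only finitely many $m_j$ are now nonzero.

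Let $P$ consist of the following segments:

- for each face $f$, the segment between the adjacent centres, with weight $T'_f$;
- for each $k$, the segment between the centres of the cubes containing the ends of $\Gamma_k$, with weight $q_k$;
- the segments from $a$ to the centre of its cube and from the centre of the cube of $b$ to $b$, with weight one.

The flux balances give the formula for $\operatorname{div}P$, and hence $\sum_jm_j=0$. They also give $\sum_jh|m_j|^\theta\le2\sum_fh|T'_f|^\theta+O(h)$. Moreover $M(P)\le M(T)+C\sqrt\eta+O(h)$.

On each cube let the $i$-th component of $v_h$ be the affine function of the $i$-th coordinate which takes the values $v_f/h^2$ on the two faces normal to $e_i$. Then $\operatorname{div}v_h=\sum_jm_jh^{-3}1_{Q_j}$, and $\|v_h\|^2\le\sum_fv_f^2/h$ by convexity.

Put $s=h/2$. Adding in each cube a multiple of a rescaled fixed field turns the divergence into $\sum_jm_j\omega_{x_j,s}$. The added field has squared norm $C\sum_jm_j^2/h$. Since $\sum_jm_j=0$, some field in $C_c^\infty$ has the same divergence. The difference of the two fields is solenoidal, and can be approximated in $L^2(\mathbb R^3)$ by solenoidal fields in $C_c^\infty$. This yields $\tilde v$. □

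The second lemma realizes a root within the phase field model.

**Lemma 3** *Let $x\in\mathbb R^3$, $m\ne0$ and $|m|^{2/5}\le\ell\le|m|^{4/5}/\epsilon$. There are $\rho\in[|m|^\theta,4|m|^\theta)$, a compact set $A\subset\overline B_{2\ell}(x)$, and smooth fields $u'$ and $u''$ supported in $A$ and $\overline B_\ell(x)$ respectively, such that*

$$\operatorname{div}(u'+u'')=m(\omega_{x,\rho}-\omega_{x,\ell}),$$

$$\|\nabla u'\|^2+\|\nabla u''\|^2+\int G_\epsilon(\varphi_A)\le C|m|^\theta\ell,\qquad\|u''\|^2\le Cm^2/\ell.$$

*Proof* Choose $n\ge0$ such that $\rho=4^{-n}\ell$ lies in the stated interval. Put $\rho_k=4^{-k}\rho$, $\ell_k=16^{-k}\ell$ and $m_k=32^{-k}m$. For $k\le n$ we have $\epsilon\le\rho_k\le\ell_k$ and $m_k^2\le\rho_k^5$. Moreover $\rho_n=\ell_n$.

Let $u''$ be the sum of the layers $k<n$ of $mz_{x,\ell}$. Fix $Y\in C_c^\infty(B_1)$ with $\operatorname{div}Y=\omega-\omega_{0,1/4}$, and write $Y_{y,r}=r^{-2}Y((\cdot-y)/r)$. To an edge $[y,y']$ in layer $k<n$ of $T_{x,\ell}$ we assign the field

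$$m_{k+1}\big([y,y']*\omega_{0,\rho_k}+Y_{y',\rho_k}\big).$$

Its divergence is $m_{k+1}(\omega_{y,\rho_k}-\omega_{y',\rho_{k+1}})$, and it is supported in the closed $\rho_k$-neighbourhood of the edge. Let $u'$ be the sum of these fields and $A$ the union of these neighbourhoods. The divergences telescope as required, because $\rho_n=\ell_n$.

An edge field has Dirichlet integral at most $Cm_k^2\rho_k^{-4}\ell_k\le C\rho_k\ell_k$. A copy of $Z$ in $u''$ has Dirichlet integral $Cm_k^2\ell_k^{-3}\le C\rho_k\ell_k$. By (3), the neighbourhood of an edge has interfacial energy at most $C\rho_k\ell_k$.

Within one layer the supports have bounded overlap, so the layer contributes at most $C32^k\rho_k\ell_k=C2^{-k}\rho\ell$. The triangle inequality over the layers gives the first estimate. The second follows as in Lemma 1. □

For the lower bound, let $\kappa>0$ and $J_\epsilon(\varphi_\epsilon,u_\epsilon)\le CL$. We often drop the index on $\varphi$, $u$ and $\alpha$, and we put $E=\{\varphi>s_*\}$. We claim that

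$$|E|\le CL^{3/2}.\tag{15}$$

Since $G_\epsilon(\varphi)\ge\sqrt{1-\varphi^2}\,|\nabla\varphi|$, there is a level $s$ in a fixed compact subinterval of $(-1,s_*)$ for which $\{\varphi>s\}$ has perimeter at most $CL$ in $B_R$. By the relative isoperimetric inequality, this set or its complement has volume at most $CL^{3/2}$. In the second case $\int(1-\varphi)\le CL^{3/2}+C\epsilon L=o(|\Omega_\epsilon|)$, which violates the volume constraint. This proves (15).

We split the rescaled velocity $w_\epsilon(x)=L^2u(Lx)$ into

$$v_\epsilon=\frac{\alpha_\epsilon(\varphi(L\,\cdot))}{\overline\alpha_\epsilon}\,w_\epsilon\qquad\text{and}\qquad T_\epsilon=w_\epsilon-v_\epsilon,$$

both extended by zero. Then

$$\frac{\overline\alpha_\epsilon}{L^2}\|v_\epsilon\|^2\le\frac1L\int_{\Omega_\epsilon}\alpha_\epsilon(\varphi)|u|^2.\tag{16}$$

The energy bound does not control the mass of $T_\epsilon$, because small regions may contain strong vortices. We therefore work on surfaces.

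Call a smooth closed surface $S\subset\mathbb R^3\setminus\{a,b\}$ *regular* if, for small $\epsilon$, the restrictions of $\varphi$ and $u$ to $LS$ lie in $H^1(LS)$ and agree with the traces. Almost all level sets of a test function, and almost all spheres with a given centre, are regular. For $A\subset S$ put

$$\sigma_\epsilon(A)=\int_{LA\cap\Omega_\epsilon}\frac\mu2|\nabla u|^2+\gamma G_\epsilon(\varphi)\,d\mathcal H^2,$$

$$e_\epsilon(S)=\sigma_\epsilon(S)+\int_{LS\cap\Omega_\epsilon}\alpha_\epsilon(\varphi)|u|^2+L^{-1/2}1_E\,d\mathcal H^2.$$

By (15) and the coarea formula, the integral of $e_\epsilon$ over either family of surfaces is bounded uniformly in $\epsilon$.

**Lemma 4** *Let $S$ be regular and let $e_\epsilon(S)$ be bounded along a subsequence. Then $v_\epsilon$ is bounded in $L^2(S)$ along it. Along a further subsequence $\sigma_\epsilon\overset*\rightharpoonup\sigma$ and $|T_\epsilon|\mathcal H^2\llcorner S\overset*\rightharpoonup\lambda$, where $\lambda$ is purely atomic and*

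$$c_*\lambda(A)^\theta\le\sigma(A)\qquad\text{for all Borel sets }A\subset S.$$

*Proof* The bound for $v_\epsilon$ follows as in (16). In the rest of the proof, sets and norms refer to $LS$, and $|\cdot|$ denotes area. For functions that vanish outside a set of area $o(L^2)$, the Sobolev inequality $\|f\|_{L^2}\le C|Df|(LS)$ holds with a constant independent of $L$, by scale invariance.

The sets $E_s=\{\varphi>s\}$ satisfy $|E_s\triangle E|\le C\epsilon$, locally uniformly in $s\in(-1,1)$. By the coarea formula, one of them, with $s$ in a fixed compact interval, has bounded perimeter. Since $|E|\le CL^{1/2}$, the Sobolev inequality gives $|E|\le C$.

By (1) and the Cauchy–Schwarz inequality,

$$\int_{LS\setminus E}\Big(1-\frac\alpha{\overline\alpha}\Big)|u|\le\Big(\int\alpha|u|^2\Big)^{1/2}\Big(\int_{LS\setminus E}\frac1\alpha-\frac1{\overline\alpha}\Big)^{1/2}\le C\sqrt\epsilon.\tag{17}$$

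Also $\|(\alpha/\overline\alpha)u\|_{L^2}^2\le C/\overline\alpha\to0$. For fixed $\eta>0$ the function $f=(|u|-\eta)_+$ therefore satisfies $|\{f>0\}\setminus E|\to0$. Consequently $\|f\|_{L^2}\le C\|\nabla f\|_{L^1}\le C$. With (17) it follows that $T_\epsilon$ is bounded in $L^1(S)$, so we can extract the limits $\lambda$ and $\sigma$.

Let $D_1\Subset D_2\Subset D_3\subset S$ be open sets of small diameter at most $\delta$. Then $D_3$ is $(1+C\delta)$-bi-Lipschitz to a planar set. Cut-off functions between the sets $LD_i$ have gradients $O(1/L)$, and by the preceding bounds their contribution below is $o(1)$. Define $\rho$ by $\pi\rho^2=|E\cap LD_2|$.

Apply the sharp planar inequality $2\sqrt\pi\|z\|_{L^2}\le|Dz|(\mathbb R^2)$ to a cut-off of $1_{E_s}$. Integrate against $\sqrt{1-s^2}\,ds$ over compact intervals exhausting $(-1,1)$. This gives

$$(1+C\delta)\int_{LD_3}G_\epsilon(\varphi)\ge\pi^2\rho-o(1).$$

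The Saint-Venant inequality [22] states that $(\int|z|)^2\le\frac1{8\pi}|\{z\ne0\}|^2\int|\nabla z|^2$ for $z\in H^1(\mathbb R^2)$. We apply it to a cut-off of $f$ supported in $LD_2$. Together with (17) it gives

$$\int_{D_1}|T_\epsilon|\le C\eta+(1+C\delta)\Big(\frac{\pi\rho^4}8\int_{LD_3}|\nabla u|^2\Big)^{1/2}+o(1).$$

Combining the two estimates with (2), and letting $\epsilon\to0$ and then $\eta\to0$, we find

$$c_*\lambda(D_1)^\theta\le(1+C\delta)\,\sigma(\overline D_3).$$

By regularity of the measures, $c_*\lambda(A)^\theta\le(1+C\operatorname{diam}A)\sigma(A)$ for all small Borel sets $A$. Since $1/\theta>1$, subdividing into sets of small $\sigma$-measure shows that $\lambda$ is carried by the atoms of $\sigma$. At single points the inequality holds with constant one, and subadditivity extends it to all Borel sets. □

*Proof of Theorem 3*

*Step 1: Upper bound.* Let $0<\kappa<\infty$, so that $\epsilon L\to0$. Apply Lemma 2 to an admissible pair $(T,v)$. After subdividing, we may assume that the segments of $P$ meet only at their ends. Let $\mathcal V$ consist of these ends, the points $x_j$, and $a$ and $b$. We define $\tilde u$ as the sum of the following fields:

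- along each segment of $P$, dilated by $L$, the optimal Poiseuille flow from (2), cut off linearly in the axial variable within unit distance of the ends;
- the fields $u'_j+u''_j$ of Lemma 3 for $x=Lx_j$, $m=m_j$ and $\ell=Ls$;
- the field $L^{-2}\tilde v(\cdot/L)$.

The supports of the roots have bounded overlap, so their sum has Dirichlet integral at most $C\eta L$. The Dirichlet integral of the last field is $O(L^{-3})$.

The divergence of $\tilde u$ is bounded independently of $\epsilon$. It is supported in balls $B_{r_1}(Ly)$, $y\in\mathcal V$, of a fixed radius $r_1\ge2$, and its integral over such a ball is $(\delta_a-\delta_b)(\{y\})$. Solving the divergence equation in $H^1_0$ of these balls [15, Sect. III.3], we arrange that $\operatorname{div}\tilde u=\omega_{La,1}-\omega_{Lb,1}$. The correction has $H^1$ norm $O(1)$.

Now $g-\tilde u$ has zero flux through $\partial B_1(La)$. In the shell $B_2(La)\setminus\overline B_1(La)$ we add a solenoidal field with this inner trace and zero outer trace, and we do the same at $Lb$. By the trace inequality and the Sobolev inequality in $\mathbb R^3$, these fields have $H^1$ norm at most $O(1)+C\sqrt{\eta L}$, with $C$ independent of $\eta$. Call the resulting velocity $u$.

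Let $A$ be the union of the pipes with rounded ends, the sets from Lemma 3 and the balls $\overline B_{r_1}(Ly)$. The whole construction lies in a ball of radius $O(L)=o(R)$, so $(\varphi_A,u)$ is admissible for small $\epsilon$.

On $A$ we have $\alpha_\epsilon(\varphi_A)=0$. Outside $A$ the velocity equals $L^{-2}\tilde v(\cdot/L)+\sum_ju''_j$, whose norm is at most $L^{-1/2}(\|\tilde v\|+C\sqrt\eta)$. The pipes overlap only within bounded distance of the vertices. Thus (2) and (3) give

$$\limsup_{\epsilon\to0}\frac{J_\epsilon(\varphi_A,u)}L\le F_\kappa(T,v)+C\sqrt\eta,$$

with $C$ independent of $\eta\le1$. Hence $\limsup\min J_\epsilon/L\le I(\kappa)$.

For $\kappa=\infty$ we use $P=[a,b]$ with no roots and no seepage, which gives the bound $c_*$. This construction also shows that $J_0$ has admissible pairs.

For $\kappa=0$ we use no pipe. We place roots with $m=\pm1$ and $\ell=\overline\alpha_\epsilon^{1/2}$ at $La$ and $Lb$. With $L\le4^n\ell<4L$, we join them by the field

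$$[La,Lb]*\omega_{0,4^n\ell}+\sum_{k=1}^n\big(Y_{Lb,4^k\ell}-Y_{La,4^k\ell}\big).$$

It has divergence $\omega_{La,\ell}-\omega_{Lb,\ell}$ and squared $H^1$ norm at most $C/\ell$. After the same corrections, the energy is $O(\ell+\overline\alpha_\epsilon/\ell)=o(L)$. Since $J_\epsilon\ge0$, this settles the limit of $\min J_\epsilon/L$ for $\kappa=0$.

*Step 2: A concentrated flux forces energy density.* Let $\kappa>0$ and let $(\varphi_\epsilon,u_\epsilon)$ be minimizers. Starting from an arbitrary subsequence, we may assume that $\nu'_\epsilon\overset*\rightharpoonup\nu'$, $\nu''_\epsilon\overset*\rightharpoonup\nu''$ and $|v_\epsilon|\rightharpoonup V$ in $L^2$. Put $\nu=\nu'+\nu''$.

Let $S$ be regular with $\nu(S)=0$, and take a subsequence as in Lemma 4. Along a further subsequence,

$$T_\epsilon\cdot n\,\mathcal H^2\llcorner S\ \overset*\rightharpoonup\ \sum_iq_i\delta_{x_i}.$$

We claim that

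$$c_*|q_i|^\theta\le\liminf_{r\to0}\frac{\nu(B_r(x_i))}{2r}.\tag{18}$$

Fix $0<\eta<|q_i|$, a small $r_0>0$ and an open neighbourhood $O$ of $S$. Write $S_r=\partial B_r(x_i)$. For almost every $r<r_0$ and small $\epsilon$, the flux of $w_\epsilon$ through $S\cap B_r(x_i)$ has modulus at least $|q_i|-\eta$. By incompressibility, the same holds for each of the two caps into which $S$ divides $S_r$.

We apply Lemma 4 on $S_r$ to both closed caps, which overlap only in $S$. For every $\eta'>0$ we get

$$2c_*(|q_i|-\eta)^\theta\le\liminf_{\epsilon\to0}\Big[\sigma_\epsilon(S_r)+\sigma_\epsilon(S_r\cap O)+2c_*\Big(\int_{S_r}|v_\epsilon|\Big)^\theta+\eta'e_\epsilon(S_r)\Big].$$

Indeed, if the lower limit is finite, the last term makes Lemma 4 applicable along a subsequence that attains it.

Integrate over $r\in(0,r_0)$ and use Fatou's lemma, Jensen's inequality and $\int_{B_{r_0}(x_i)}|v_\epsilon|\le Cr_0^{3/2}$. Letting $\eta'\to0$ and shrinking $O$ to $S$, we obtain

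$$2c_*(|q_i|-\eta)^\theta r_0\le\nu(\overline B_{r_0}(x_i))+Cr_0^{6/5}.$$

This proves (18).

The argument used only the energy bound, and the numbers $q_i$ do not involve $\gamma$. So we may replace $\gamma$ by $k\gamma$ in it, which replaces $c_*$ by $k^{4/5}c_*$. Thus $c_*|q_i|^\theta\le\Theta(x_i)$, where

$$\Theta(x)=\inf_{k\in\mathbb Q,\,k>0}\ k^{-4/5}\liminf_{r\to0}\frac{(\nu'+k\nu'')(B_r(x))}{2r}.$$

Put $\bar q=\min\{1,(\Theta/c_*)^{5/2}\}$. By (F3),

$$c_*\bar q^{\,\theta}\mathcal H^1\le k^{-4/5}(\nu'+k\nu'')\qquad\text{for all }k>0.\tag{19}$$

*Step 3: Construction of a limit pair.* We use a max-flow min-cut argument in the spirit of [24]. Let $\zeta\in C_c^\infty(\mathbb R^3)$. For almost every $t$ between $\zeta(a)$ and $\zeta(b)$, the surface $S=\{\zeta=t\}$ is regular and $\nu(S)=0$. The flux of $w_\epsilon$ through it is $\pm1$ for small $\epsilon$.

Along any subsequence as in Step 2 we have $1\le\sum_i|q_i|+\liminf\int_S|v_\epsilon|$. This remains true if each $|q_i|$ is truncated at one. Therefore, for every $\eta'>0$,

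$$1\le\sum_{x\in S}\bar q(x)+\liminf_{\epsilon\to0}\Big[\int_S|v_\epsilon|+\eta'e_\epsilon(S)\Big].$$

Integrating in $t$, using (F1) and Fatou's lemma, and letting $\eta'\to0$ gives

$$|\zeta(b)-\zeta(a)|\le\int|\nabla\zeta|\,\bar q\,d\mathcal H^1+\int|\nabla\zeta|\,V\,dx.$$

By the Hahn–Banach theorem in $L^1(\bar q\,\mathcal H^1+V\,dx;\mathbb R^3)$, there is a Borel field $\xi$ with $|\xi|\le1$ such that $T=\xi\bar q\,\mathcal H^1$ and $v=\xi V$ satisfy $\operatorname{div}(T+v)=\delta_a-\delta_b$.

The measure $T$ is the restriction of $T+v$ to $\{\bar q>0\}$, and this set is $\sigma$-finite for $\mathcal H^1$ by (19). Apply (F2) to cut-offs of $T+v$. Every curve meets the purely unrectifiable part of this set in a null set, and is almost everywhere tangent to the rectifiable part where it meets it. So $T$ is a network. By (19) it satisfies $c_*M(T;\cdot)\le\nu$.

*Step 4: Conclusion.* If $\kappa=\infty$, then (16) gives $v=0$, and (7) gives $M(T)\ge1$. Hence $\liminf\min J_\epsilon/L\ge c_*$.

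If $0<\kappa<\infty$, then (16) and Step 1 give

$$I(\kappa)\le F_\kappa(T,v)\le\nu(\mathbb R^3)+\frac\kappa2\|V\|^2\le\liminf_{\epsilon\to0}\frac{\min J_\epsilon}L\le I(\kappa).$$

In both cases the minimal values converge, because the initial subsequence was arbitrary. For finite $\kappa$ we also see that $(T,v)$ is a minimizer and that $\nu=c_*M(T;\cdot)$. By (19), for every Borel set $A$ the function $k\mapsto k^{-4/5}(\nu'+k\nu'')(A)$ is then minimal at $k=1$. Differentiation gives $\nu''=\frac45\nu$.

It remains to treat $J_0$. For each fixed container, use the function of Remark 1 with a new parameter $\epsilon'$. By [16, Corollary 1], $\min J_{\epsilon'}\to\min J_0$ as $\epsilon'\to0$. Choose $\epsilon'\le L^{-5}$ so small that the two minima differ by at most one. The resulting diagonal sequence satisfies (A1)–(A3) with $\kappa=\infty$. Hence $\min J_0/L\to c_*$. □

*Proof of Corollary 1* Every subsequence has a further subsequence along which $\overline\alpha_\epsilon/L^2$ converges to some $\kappa\in[0,\infty]$. By Theorem 3 the ratio of the minima then tends to $I(\kappa)/c_*$, and by Theorem 1 this equals one only for $\kappa=\infty$. The asymptotic formula is that of Theorem 1. The measure $M(T;\cdot)$ has the same support as $T$, so the last assertion follows from Theorems 2 and 3. □
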